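# INDUCTION HEAD OR RECURRENT NETWORK: A DICHOTOMY FOR DEFINABLE ATTENTION IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Induction heads appear in transformers with very different weights and attention mechanisms, while recurrent models with a small state cannot implement them. We prove that, for a large class of mechanisms, memory is the only obstruction. We consider causal attention whose kernel has fixed dimension and is definable in an o-minimal structure. This covers every finite formula in arithmetic, exp, log and case distinctions. Token-wise maps are arbitrary, precision is logarithmic in the length $n$, and the network must tolerate rounding errors. Each such mechanism belongs to exactly one of two classes. In the first, every scalar-valued head can be simulated with $n^{o(1)}$ bits of recurrent state, and induction needs $n^{1-o(1)}$ heads at any depth. In the second, two layers and a constant number of heads compute induction for infinitely many $n$. Moreover, if $n^{1-\delta}$ heads at any depth suffice for all large $n$, then so do two layers with a constant number of heads. For arbitrary kernels in any dimension, we show that a key–value cache that needs $n$ entries yields a four-layer induction head for length $n$, provided $O(n^2)$ filler tokens precede the query.

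## 1 INTRODUCTION

An induction head (Elhage et al., 2021; Olsson et al., 2022) continues the pattern "$\ldots A\,B\ldots A$" with $B$. The usual circuit has two layers. The first tells each position which token precedes it. The second matches that token against the current one and copies from the matching positions.

Previous theory suggests that this ability depends little on the details of attention. Anonymous (n.d.) shows that a softmax layer with largely arbitrary weights reveals which tokens are identical, and builds an induction head on top of it. That work proposes this flexibility as the reason induction heads occur in so many models. Its construction has width larger than the sequence length $n$, however, and at that width even a recurrent network can store the whole input. In the other direction, a small recurrent state rules out recall (Arora et al., 2024; Jelassi et al., 2024). Linear attention is one mechanism with such a state (Katharopoulos et al., 2020).

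This leaves open which attention mechanisms support a *small* induction head. A mechanism might store much information in a form that cannot be addressed. It might also need ten layers, or $\sqrt n$ heads. For kernels given by a finite formula in fixed dimension, at logarithmic precision, we exclude these possibilities:

> Either the mechanism is a recurrent network with a subpolynomial state, or two layers with boundedly many heads perform induction at arbitrarily large lengths.

We assume no smoothness, symmetry, dot-product form or genericity. The attention weights need not be able to concentrate on a token.

**Contributions.** We work with causal attention, scalar-valued heads, arbitrary token-wise maps and worst-case rounding errors. The results are stated in terms of the *cache size* $\kappa$, the number of entries to which a head's key–value cache can always be compressed.

- **Incompressibility implies induction.** Let the kernel be definable, with key dimension $d$. If $\kappa\ge n^{16d}$ at polynomial length and inverse-polynomial error, then two layers with $O(1)$ heads compute induction at length $n$ (Theorems 3.2 and 3.3).
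- **A dichotomy.** For definable kernels in fixed dimension at logarithmic precision, induction either needs $n^{1-o(1)}$ heads at any depth, or needs only two layers and $O(1)$ heads for infinitely many $n$. A solution with $n^{1-\delta}$ heads for all large $n$ implies a two-layer solution with $O(1)$ heads for all large $n$ (Theorem 3.4).
- **Arbitrary kernels.** With $O(n^2)$ filler tokens, $\kappa\ge n$ suffices for any kernel in any dimension (Theorem 3.5). This is also necessary for $O(1)$ heads, up to a factor for the bit length of a cache entry and a polynomial change in length and error.

### RELATED WORKS

*Frozen and general attention.* Dong et al. (2025) observe induction heads with frozen query and key weights. Liu et al. (2026) prove that a sufficiently wide random transformer simulates smaller ones through its embedding. Cheng et al. (2025) give sufficient conditions on a kernel for universal approximation at a fixed length. Rux et al. (2026) define a capacity for kernels, show that it is infinite for the softmax, Gauss and Laplace kernels, and bound it by the feature dimension. Our condition is both necessary and sufficient, and it controls heads and precision as $n$ grows.

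*Memory bounds.* Sanford et al. (2024) use communication complexity to rule out small one-layer induction heads. Alman & Song (2023) approximate bounded softmax attention by low rank, and Chen et al. (2026) study the space complexity of streaming attention. Our Theorem 3.1 belongs to this line of work and uses standard ideas. The new direction is its converse.

*Closest mathematical results.* Alman et al. (2020) prove a running-time dichotomy for analytic distance kernels, conditional on the Strong Exponential Time Hypothesis. Their reduction linearly combines several kernel evaluations, as our heads do. Hons (2025) proves that a Boolean matrix of bounded VC dimension with many distinct columns contains a polynomially large matching, co-matching or half-graph. Theorem 3.2 is a real-valued relative of that result. Distinct columns no longer suffice in our setting, because smooth kernels have many distinct columns and low numerical rank.

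## 2 PRELIMINARIES AND PROBLEM SETUP

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The expression $u=v\pm e$ means $|u-v|\le e$. Error parameters $\epsilon,\eta$ lie in $(0,1]$.

**Self-Attention Mechanism.**

**Definition 2.1** (Attention Rule). A rule consists of a kernel $K:\mathbb R^{d'}\times\mathbb R^d\to\mathbb R$, nonempty finite sets $\mathcal Q\subset\mathbb R^{d'}$ and $\mathcal K\subset\mathbb R^d$ of admissible queries and keys, and a normalizer $G$. On $\mathcal Q\times\mathcal K$ we require either $G=K>0$ (*normalized type*) or $G=1\ge|K|$ (*averaged type*). Given queries $q_i\in\mathcal Q$, keys $k_j\in\mathcal K$ and values $v_j\in[-1,1]$, a head outputs at position $i$

$$\mathrm{SA}_i=\frac{\sum_{j\le i}K(q_i,k_j)v_j}{\sum_{j\le i}G(q_i,k_j)}.$$

A head with vector values counts as one head per coordinate. For a list $\Lambda$ of keys, put

$$Z_\Lambda(q)=\sum_{k\in\Lambda}G(q,k),\qquad A_\Lambda(q,k)=\frac{K(q,k)}{Z_\Lambda(q)}.$$

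Then $|A_\Lambda(q,k)|\le1$ for $k\in\Lambda$.

**Transformer.** The input $x_1,\dots,x_n\in[n]$ follows a start token at position $0$. Heads are arranged in layers and all use the same rule. A head's query, key and value at position $i$ are arbitrary functions of $i$, $x_i$ and the outputs of earlier layers at $i$. The final output is another such function. Following Sanford et al. (2024), these token-wise maps stand for embeddings, projections and feed-forward networks.

An *$\eta$-run* is an execution in which each head output may be changed by at most $\eta$ before it is passed on. A *recurrent model with $B$ bits* reads from left to right with at most $2^B$ states. Its update and output maps are arbitrary and may depend on the position.

**Induction Head.** We use the averaging definition of Anonymous (n.d.), at every position.

**Definition 2.2** (Induction Head). Let $D_i=\{1\le j<i:x_j=x_i\}$. If $D_i\ne\emptyset$, put

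$$\mathrm{IND}_i(X)=\frac1{|D_i|}\sum_{j\in D_i}x_{j+1}.$$

A transformer *computes induction at length $n$ with tolerance $\eta$* if, on every input and in every $\eta$-run, it outputs $\mathrm{IND}_i(X)\pm\frac14$ wherever $D_i\neq\emptyset$.

**Cache Size.**

**Definition 2.3** (Cache Size). Let $\kappa(T,\epsilon)$ be the least $m$ with the following property. For every list $\Lambda=(k_1,\dots,k_t)$ of $t\le T$ keys and every $v\in\mathbb R^t$, some $w\in\mathbb R^t$ has at most $m$ nonzero entries, has $\|w\|_1\le\|v\|_1$, and satisfies

$$\Big|\sum_j(v_j-w_j)K(q,k_j)\Big|\le\epsilon\|v\|_\infty Z_\Lambda(q)\quad\text{for all }q\in\mathcal Q.$$

Thus all but $m$ entries can be evicted if the rest are reweighted. The cache size is nondecreasing in $T$, $1/\epsilon$, $\mathcal Q$ and $\mathcal K$.

## 3 METHOD

We first show that a small cache makes a transformer recurrent. We then turn a large cache into an equality test, and the test into an induction head. Section 3.4 treats arbitrary kernels.

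### 3.1 COMPRESSIBLE ATTENTION IS RECURRENT

**Theorem 3.1** (Recurrent Simulation). Consider any rule and any transformer with $S$ heads in total, of any depth, on $T$ positions. Some recurrent model with

$$B=2S\,\kappa\Big(T,\frac{\eta}{8T^2}\Big)\log\frac{17|\mathcal K|T^3}{\eta}$$

bits produces the outputs of an $\eta$-run on every input. If the transformer computes induction at length $n\ge3$ with tolerance $\eta$, then $B\ge(n-2)/2$. This remains true if only the last output is required and filler tokens, counted in $T$, are inserted before $x_n$.

The proof is in Appendix A.1.

### 3.2 INCOMPRESSIBLE ATTENTION RECOGNIZES IDENTITY

**Assumption 3.1** (Definable Kernel). The dimensions $d,d'\geq1$ are fixed, and $K$ is definable in an o-minimal expansion of the real field.

Every finite formula built from real constants, arithmetic, roots, exp, log, maxima and comparisons qualifies (Wilkie, 1996). The error function may be added (Speissegger, 1999). This includes softmax, sigmoid, ReLU, polynomial and distance kernels, and scores computed by a fixed network with these operations.

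**Theorem 3.2** (Recognition of Identity). Under Assumption 3.1, fix an integer $\alpha\ge1$ and put

$$H=(9\alpha+7)^d+1,\qquad\sigma=\tfrac12n^{-3\alpha},\qquad\zeta=\frac{\sigma}{64n^2}.$$

Suppose $n\ge n_0(K,\alpha)$ and $\kappa(n^\alpha,n^{-\alpha})\ge n^{16d}$. Then there are a list $\Lambda$ of keys, queries $q_1,\dots,q_n$, and functions

$$\lambda_b=\sum_{h=1}^Hc_{bh}A_\Lambda(\cdot,k_{bh}),\qquad k_{bh}\in\Lambda,\quad\sum_h|c_{bh}|\le1,\quad b\in[n],$$

such that

$$|\lambda_b(q_b)|\ge\sigma/2,\qquad|\lambda_b(q_a)|\le\zeta\quad(a\ne b).\tag{3.1}$$

They can be chosen so that one of the following also holds.

- **Peaked case.** Each $\lambda_b$ is a single column $A_\Lambda(\cdot,k_{b1})$.
- **Anchored case.** Some $k_*\in\Lambda$ has $|A_\Lambda(q_a,k_*)|>\zeta$ for all $a$.

*Proof Sketch.*

- **Step 1.** A large cache gives many keys whose columns are robustly linearly independent.
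- **Step 2.** By definability, any $n^3$ queries are nearly annihilated by some combination of only $H$ of these columns.
- **Step 3.** By Step 1, each such combination is large at some query. Turán's theorem selects many combinations that nearly vanish at each other's queries.

The proof is in Appendix A.2.

**Remark 3.1** (Frozen Weights). The constants do not depend on $\mathcal Q$ or $\mathcal K$. Weights inside the kernel can be treated as query coordinates that $\mathcal Q$ holds fixed. The theorem is therefore uniform over all such weights, with no exceptional set. One may also take $\mathcal Q$ and $\mathcal K$ to be the queries and keys that a given trained head already produces.

### 3.3 IMPLEMENTATION OF THE INDUCTION HEAD AND THE DICHOTOMY

**Theorem 3.3** (Two-Layer Induction Head). Under the hypotheses of Theorem 3.2, with $n_0(K,\alpha)$ large enough, a two-layer transformer with at most $3H$ heads per layer computes induction at length $n$ with tolerance $n^{-6\alpha-6}$. Its token-wise maps use tables with $O(Hn)$ entries, $O(H)$ arithmetic operations, and rounding.

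*Proof Sketch.*

- **Layer 1: Previous Token.** Apply the equality test (3.1) to positions.
- **Layer 2: Match and Copy.** Apply the same test to tokens.

In the anchored case, the start token holds $k_*$ and reveals the normalization of each head. This lets the heads be combined with the correct coefficients.

To let $n$ grow, fix the kernel and its type, and fix increasing finite sets $\mathcal Q_p,\mathcal K_p$ with $\log|\mathcal K_p|\le p^{O(1)}$. Vectors of $p$-bit numbers are an example. A transformer has *precision $p$* if it uses $\mathcal Q_p,\mathcal K_p$ and its runs have error $\eta=2^{-p}$. *Log precision* means $p=O(\log n)$.

**Theorem 3.4** (Dichotomy). Under Assumption 3.1, exactly one of the following holds.

- **(R)** Every log-precision transformer with $S$ heads, of any depth, is simulated in the sense of Theorem 3.1 by a recurrent model with $S\,n^{o(1)}$ bits. Computing induction at log precision needs $S\ge n^{1-o(1)}$.
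- **(I)** Log-precision transformers with two layers and $O(1)$ heads compute induction for infinitely many $n$.

Moreover, suppose that for some $\delta>0$, log-precision transformers of any depth with at most $n^{1-\delta}$ heads compute induction for all large $n$. Then the transformers in (I) exist for all large $n$.

**Remark 3.2** (Other Tasks). The simulation in (R) does not depend on the task. Hence, if a definable rule at log precision gains a polynomial factor in memory over recurrent models on *any* task, it satisfies (I).

Both theorems are proved in Appendix A.3.

### 3.4 INDUCTION HEADS FOR ARBITRARY KERNELS

Filler tokens (Pfau et al., 2024) remove both Assumption 3.1 and the exponent $16d$.

**Theorem 3.5** (Induction with Filler Tokens). Consider any rule, in any dimension, with $\kappa(T,\epsilon)\ge n\ge3$. Insert $2n^2+2n-2$ filler tokens, of arbitrary content, before $x_n$. Then a four-layer transformer with at most four heads per layer outputs $\mathrm{IND}_n(X)$ exactly whenever $D_n\ne\emptyset$, with tolerance $\epsilon^2/(1200\,T^4n^7)$.

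*Proof Sketch.* The kernel contains an $n\times n$ matrix $M$ with a controlled inverse. One layer turns a table $u$ into $Mu$. Each filler in a block of $n^2$ applies one entry of $M^{-2}$, so the next layer returns $M\,M^{-2}Mu=u$. Two such lookups give induction.

The proof is in Appendix A.4. Theorem 3.1 gives the matching necessary condition.

## 4 EXAMPLES

**Softmax.** Let $K=G=\exp(q^\top k)$. If features stay in a fixed ball, Taylor expansion and Lemma A.1 give $\kappa(2^p,2^{-p})=O(p^d)$, so the rule is in (R). If features may grow, take $q=\beta(a,1)$ and $k=(2b,-b^2)$. Then $q^\top k=\beta(a^2-(a-b)^2)$, which gives the familiar peaked induction head. These two regimes were already understood.

**Attention that never concentrates.** Let $K=G=1+|q-k|$ on the grid of spacing $h=2^{-p}$ in $[0,1]$. Any two attention weights in a row differ by a factor of at most two. Yet for interior grid points $k$,

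$$K(q,k-h)-2K(q,k)+K(q,k+h)=2h\cdot\mathbb 1_{q=k}.$$

This is an anchored equality test with three keys, so the rule is in (I). No head ever attends mainly to the copied token when the context is long.

## 5 CONCLUSION

For definable attention in fixed dimension at log precision, the cache size decides whether a small induction head exists.

**Key Insights.**

- **Memory Is Addressable.** A polynomially incompressible cache contains an equality test on polynomially many labels.
- **The Two-Layer Circuit Suffices.** Whenever polynomially sublinear induction is possible, a previous-token layer followed by a matching layer achieves it with boundedly many heads.

**Limitations.** The results concern expressivity and say nothing about training. Lower bounds apply to networks that tolerate worst-case rounding errors. We count heads rather than feed-forward parameters, and recurrent memory rather than time. The constants in Theorem 3.3 are impractical for large $d$. Unlike Anonymous (n.d.), we allow a token-wise map before the first layer. Position biases that cannot be set through queries and keys, such as ALiBi, lie outside the model.

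**Future Directions.** We do not know the best exponent in place of $16d$, or how many filler tokens an arbitrary kernel needs. It is also open whether training finds anchored circuits.

## REFERENCES

J. Alman, T. Chu, A. Schild, and Z. Song. Algorithms and hardness for linear algebra on geometric graphs. *FOCS*, 2020.

J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

Anonymous. Induction head implementation across diverse transformer weight constructions. Manuscript, n.d.

S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. *arXiv:2402.18668*, 2024.

S. Basu. Combinatorial complexity in o-minimal geometry. *Proc. London Math. Soc.*, 100, 2010.

J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. *arXiv:2606.07205*, 2026.

J. Cheng, T. Lin, Z. Shen, and Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. *arXiv:2506.23551*, 2025.

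Y. Dong, L. Noci, M. Khodak, and M. Li. Is random attention sufficient for sequence modeling? *arXiv:2506.01115*, 2025.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 280, 2001.

T. Hons. A polynomial Ramsey statement for bounded VC-dimension. *arXiv:2502.20461*, 2025.

S. Jelassi, D. Brandfonbrener, S. Kakade, and E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.

A. Katharopoulos, A. Vyas, N. Pappas, and F. Fleuret. Transformers are RNNs. *ICML*, 2020.

J. Liu, A. Andoni, and D. Hsu. Fixed universal transformers. *arXiv:2605.31423*, 2026.

C. Olsson et al. In-context learning and induction heads. *arXiv:2209.11895*, 2022.

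J. Pfau, W. Merrill, and S. Bowman. Let's think dot by dot. *arXiv:2404.15758*, 2024.

J. Pila and A. Wilkie. The rational points of a definable set. *Duke Math. J.*, 133, 2006.

N. Rux, J. Hertrich, and S. Neumayer. Quasi linear kernel attention with infinite capacity. *arXiv:2609.35349*, 2026.

C. Sanford, D. Hsu, and M. Telgarsky. One-layer transformers fail to solve the induction heads task. *arXiv:2408.14332*, 2024.

P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 508, 1999.

G. Weiss, Y. Goldberg, and E. Yahav. Thinking like transformers. *ICML*, 2021.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

# Appendix

## A PROOFS OF RESULTS IN SECTION 3

### A.1 PROOFS OF RESULTS IN SECTION 3.1

*Proof of Theorem 3.1.* Put $\epsilon=\eta/(8T^2)$ and $m=\kappa(T,\epsilon)$. For each head, keep a weighted list of at most $m$ keys that represents its numerator. For the normalized type, keep a second list for the denominator, with all incoming values equal to $1$. For the averaged type, the denominator is known from the position.

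At each position, process the layers in order. For each list:

1. Append the new key and value, computed from the simulated outputs of earlier layers.
2. Compress the list by Definition 2.3.
3. Round the weights toward zero to multiples of $\epsilon$, and drop zero entries.

The weights always have $\ell_1$ norm at most $T$, and the retained keys come from distinct positions. Let $Z_i(q)=\sum_{j\le i}G(q,k_j)$, which increases with $i$. At position $i$, compression and rounding change the represented sum by at most $(\epsilon T+\epsilon)Z_i(q)$. The accumulated error is therefore at most $2\epsilon T^2Z_i(q)=\eta Z_i(q)/4$ for every $q$.

The true numerator has magnitude at most $Z_i(q)$, so the ratio has error at most $(\eta/2)/(1-\eta/4)\le\eta$. Thus the simulation is an $\eta$-run. After padding the lists with zero weights, there are at most $(|\mathcal K|(2T/\epsilon+1))^{2Sm}\le2^B$ states.

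For the lower bound, let $\ell=\lfloor(n-1)/2\rfloor$ and $b\in\{1,2\}^\ell$. Take the prefix

$$3,\ b_1,\ 4,\ b_2,\ \dots,\ \ell+2,\ b_\ell,$$

padded with a $1$ to length $n-1$ if necessary. The last token $x_n=j+2$ has answer $b_j$. So the state before the last token determines $b$, with or without fillers, and $B\ge\ell$. □

### A.2 PROOFS OF RESULTS IN SECTION 3.2

Call a list $\Lambda=(k_1,\dots,k_N)$ *$\sigma$-independent* if

$$\max_{q\in\mathcal Q}\Big|\sum_jc_jA_\Lambda(q,k_j)\Big|\ge\sigma\|c\|_1\quad\text{for all }c\in\mathbb R^N.$$

**Lemma A.1** (Independent Keys). For any rule, if $\kappa(T,\epsilon)\ge N$, then some list of $N$ keys is $\sigma$-independent with $\sigma=\epsilon/(2T^2)$.

*Proof.* Suppose not. Given $\Lambda$ and $v$ as in Definition 2.3, we run Carathéodory's elimination, starting from $w=v$.

While $w$ has at least $N$ nonzero entries, choose $N$ of them. They are not $\sigma$-independent, and their normalizer is at most $Z_\Lambda$. So some $c\ne0$ supported on them has

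$$\Big|\sum_jc_jK(q,k_j)\Big|\le\sigma\|c\|_1Z_\Lambda(q)\quad\text{for all }q.$$

Choose the sign of $c$ so that $\sum_j\operatorname{sign}(w_j)c_j\le0$. Then some $c_j$ has the opposite sign to $w_j$. Replace $w$ by $w+\tau c$, where $\tau>0$ is the first value at which a nonzero entry vanishes.

This does not increase $\|w\|_1$, so $\|\tau c\|_1\le2\|v\|_1\le2T\|v\|_\infty$. There are at most $T$ steps, with total error at most $2\sigma T^2\|v\|_\infty Z_\Lambda(q)$. Hence $\kappa(T,\epsilon)\le N-1$, a contradiction. □

Fix an integer $r\ge2$. Let $\mathcal G_r$ be the set of $2$-Lipschitz $C^r$ functions $g:(0,1)\to[-1,1]$ for which $|g^{(r)}|$ is monotone. Below, $C_r$ depends only on $r$.

**Lemma A.2** (Common Interpolation Nodes). For $0<\delta\le1/2$ there is a set $\Sigma\subset(0,1)^r$ of size at most $C_r\delta^{-2}$ with the following property. For each $s\in(0,1)$ there are $(s_1,\dots,s_r)\in\Sigma$ and weights with $\sum_j|\ell_j|\le C_r$ such that

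$$g(s)=\sum_{j=1}^r\ell_jg(s_j)\pm C_r\delta^r\quad\text{for all }g\in\mathcal G_r.$$

*Proof.* Let $\rho=\min(s,1-s)$. By monotonicity, $|g^{(r)}|\ge|g^{(r)}(s)|$ on an interval of length $\rho/2$ on one side of $s$. Take the $r$-th difference of $g$ on that interval, with step $\rho/(2r)$. It has magnitude at most $2^r$, and it equals $(\rho/2r)^rg^{(r)}(\xi)$ for some $\xi$ in the interval. Therefore

$$|g^{(r)}(s)|\le(4r/\rho)^r.$$

If $\rho\le\delta^r$, use the single node $\delta^r$ or $1-\delta^r$, repeated $r$ times. The Lipschitz bound gives error at most $2\delta^r$.

Cover the remaining points by the intervals $[u,(1+\delta)u]$ with $u=\delta^r(1+\delta)^j\le1/2$, $j\geq0$, and their mirror images. There are $O_r(\delta^{-1}\log(1/\delta))=O_r(\delta^{-2})$ of them. On each, $\rho\ge u/2$. Lagrange interpolation at $r$ equally spaced nodes then has error at most $(\delta u)^r(8r/u)^r$, and its weights are bounded in terms of $r$. □

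We use three standard facts about o-minimal structures (van den Dries, 1998).

- Anything described by a first-order formula in definable objects is definable.
- A definable function of one variable is $C^{r+1}$ and has locally constant sign outside a finite set. Signs take values in $\{-,0,+\}$.
- The finite members of a definable family of sets have uniformly bounded size.

The next lemma is the main geometric step. Reparametrizing by the steepest function comes from the Yomdin–Gromov lemma, in the form of Pila & Wilkie (2006). Counting pieces by the parameters that define them is standard in o-minimal combinatorics (Basu, 2010). We need only low rank rather than joint smoothness, which lets us treat one coordinate at a time.

**Lemma A.3** (Piecewise Low Rank). Let $f:\mathbb R^e\times\mathbb R^d\to[-1,1]$ be definable. There is $C=C(f,r)$ such that the following holds for all $\theta_1,\dots,\theta_m\in\mathbb R^e$ and $0<\delta\le1/2$. The space $\mathbb R^d$ can be partitioned into at most $C(m^5\delta^{-2})^d$ classes. On each class, all the functions $f(\theta_i,\cdot)$ are within $C\delta^r$, in the uniform norm, of one linear space of dimension at most $r^d$.

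*Proof.* We use induction on $d$, for all $e$ and $f$ at once. The case $d=0$ is trivial. Write $k=(z,y)\in\mathbb R^{d-1}\times\mathbb R$. For fixed $z$, write $f_\theta(y)=f(\theta,z,y)$ and $\partial=d/dy$.

**Step 1: Break points.** Call $y$ *regular* for $(\theta,\theta',z)$ if the following hold on some neighborhood of $y$.

- The functions $f_\theta$ and $f_{\theta'}$ are $C^{r+1}$.
- Both $\partial f_\theta$ and $|\partial f_\theta|-|\partial f_{\theta'}|$ have constant sign.
- If $\partial f_\theta\ne0$, then $D_\theta^rf_{\theta'}$ and $D_\theta^{r+1}f_{\theta'}$ have constant sign, where $D_\theta=(\partial f_\theta)^{-1}\partial$.

This is a first-order condition, and it fails at only finitely many $y$. So the number of irregular points is bounded in terms of $f$ and $r$. The $l$-th irregular point is a definable partial function of $(\theta,\theta',z)$.

**Step 2: Charts.** Given $(z,y)$, we find a map $\psi:(0,1)\to\mathbb R$ and a point $s\in(0,1)$ such that

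$$g_i:=f_{\theta_i}\circ\psi\in\mathcal G_r\quad\text{and}\quad g_i(s)=f_{\theta_i}(y)\qquad\text{for all }i\in[m].\tag{A.1}$$

Remove from $\mathbb R$ the irregular points of all triples $(\theta_i,\theta_{i'},z)$ with $i,i'\in[m]$. If $y$ is removed, take $\psi\equiv y$. Otherwise let $I$ be the remaining open interval that contains $y$. All the signs in Step 1 are constant on $I$. Hence one parameter $\theta_*$ among the $\theta_i$ maximizes $|\partial f_{\theta_i}|$ throughout $I$.

If $\partial f_{\theta_*}=0$ on $I$, every $f_{\theta_i}$ is constant there. Let $\psi$ be constantly equal to a canonical point of $I$: its midpoint, the point at distance $1$ from its only finite endpoint, or $0$ if $I=\mathbb R$.

Otherwise $f_{\theta_*}$ maps $I$ diffeomorphically onto an interval $(u,u+w)$ with $w\le2$. Put

$$\psi(s)=(f_{\theta_*}|_I)^{-1}(u+ws).$$

Then $\psi$ maps onto $I$, and $g_i^{(j)}=w^j(D_{\theta_*}^jf_{\theta_i})\circ\psi$. The choice of $\theta_*$ gives $|g_i'|\le2$. Both $g_i^{(r)}$ and $g_i^{(r+1)}$ have constant sign, so $|g_i^{(r)}|$ is monotone. This proves (A.1).

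**Step 3: Names.** The chart $\psi$ is determined by $z$ and a *name* $\nu$. The name records which of the three cases occurred, the parameter $\theta_*$, and the endpoints of $I$ (or the removed point). Each such point is recorded as $\pm\infty$ or as a triple $(\theta_i,\theta_{i'},l)$.

A name thus consists of at most five of the $\theta_i$ and some bounded integers. All names come from a list of size $O(m^5)$ that does not depend on $z$.

The constructions in Step 2 are first-order. So there is one definable function $\Psi$, depending only on $f$ and $r$, with $\psi(s)=\Psi(\nu,z,s)$. We set $\Psi=0$ where its description does not specify a unique point. Define

$$F((\theta,\nu,s),z)=f(\theta,z,\Psi(\nu,z,s)).$$

This is a definable function into $[-1,1]$ with $d-1$ key variables.

**Step 4: Induction.** Assign to each $k=(z,y)$ its name $\nu$, and the nodes and weights that Lemma A.2 gives for its point $s$. By (A.1),

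$$f(\theta_i,k)=\sum_{j=1}^r\ell_j(k)\,F((\theta_i,\nu,s_j),z)\pm C_r\delta^r\quad\text{for all }i.\tag{A.2}$$

Group the points $k$ by $(\nu,s_1,\dots,s_r)$. There are $O(m^5\delta^{-2})$ groups. For each group, apply the induction hypothesis to $F$ with the $rm$ parameters $(\theta_i,\nu,s_j)$, and split the group by the class of $z$. This gives $O((m^5\delta^{-2})^d)$ classes in total.

On one class, the functions of $z$ in (A.2) are within $O(\delta^r)$ of the span of some $\phi_1,\dots,\phi_{r^{d-1}}$. Since $\sum_j|\ell_j(k)|\le C_r$, every $f(\theta_i,\cdot)$ is within $O(\delta^r)$ of the span of the $r^d$ functions $\ell_j(k)\phi_l(z)$. These do not depend on $i$. All constants depend only on $f$ and $r$. □

In a directed graph, call a set *independent* if no arc joins two distinct members.

**Lemma A.4** (Large In-Degree). Suppose a directed graph has $u\ge1$ vertices, a loop at every vertex, and no independent set larger than $t$. Then some vertex has in-degree greater than $u/(2t)$.

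*Proof.* By Turán's theorem, the underlying simple graph has at least $u(u/t-1)/2$ edges. Adding the $u$ loops gives more than $u^2/(2t)$ arcs. □

*Proof of Theorem 3.2.* Lemma A.1 gives a $\sigma$-independent list $\Lambda$ of $N=n^{16d}$ keys. Write $A=A_\Lambda$.

A *probe* is a combination $\lambda=\sum_{h=1}^Hc_hA(\cdot,k_h)$ of $H$ distinct entries of $\Lambda$, whose coefficients are multiples of $\zeta/(2H)$ and satisfy $1/2\le\|c\|_1\le1$. The number $P$ of probes is at most $(N(4H/\zeta+1))^H$, so $\ln P=O(\log n)$. By independence, each probe has a *witness* $q(\lambda)\in\mathcal Q$ with $|\lambda(q(\lambda))|\ge\sigma/2$.

**Claim.** For any $m=n^3$ queries, some probe has magnitude at most $\zeta$ at all of them.

Let $f((q,t),k)$ be $tK(q,k)$ clipped to $[-1,1]$. This function is definable and depends only on $K$. For $k\in\Lambda$ we have $f((q,1/Z_\Lambda(q)),k)=A(q,k)$. Apply Lemma A.3 to the $m$ corresponding parameters, with $r=9\alpha+7$ and $\delta=n^{-1/3}$.

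For large $n$, the number of classes is at most $Cn^{(15+2/3)d}<N/r^d$. So some class contains $H=r^d+1$ entries of $\Lambda$. On these entries, some coefficient vector with $\|c\|_1=1$ annihilates the linear space of that class. At each of the $m$ queries, the resulting combination has magnitude at most

$$C\delta^r=Cn^{-3\alpha-7/3}\le\zeta/2$$

for large $n$, since $\zeta=n^{-3\alpha-2}/128$. Round the coefficients toward zero to multiples of $\zeta/(2H)$. This changes $c$ by at most $\zeta/2$ in $\ell_1$ norm and gives the required probe.

**Selecting probes.** Draw an arc $\lambda\to\mu$ when $|\lambda(q(\mu))|>\zeta$. Every probe has a loop. Let $t$ be the size of the largest independent set.

Repeatedly apply Lemma A.4 to the remaining probes, choose a vertex of large in-degree, and delete its in-neighbors. After $m$ rounds, fewer than $Pe^{-m/(2t)}$ probes remain. By the claim, applied to the witnesses of the chosen vertices, some probe is never deleted. Hence

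$$t>\frac{m}{2\ln P}\ge2n^2$$

for large $n$. An independent set of $2n^2$ probes $\lambda_b$, with their witnesses $q_b$, satisfies (3.1).

**Peak or anchor.** Since $\|c\|_1\le1$, each selected probe $\lambda_b$ contains a key $\hat k_b$ with $|A(q_b,\hat k_b)|\ge\sigma/2$. On these $2n^2$ indices, draw an arc $a\to b$ when $|A(q_a,\hat k_b)|>\zeta$. Again every vertex has a loop.

If there is an independent set of size $n$, its columns $A(\cdot,\hat k_b)$ give the peaked case. Otherwise Lemma A.4 gives a vertex $b$ with more than $n$ in-neighbors. Keep $n$ of them, with their probes, and take $k_*=\hat k_b$. This is the anchored case. □

### A.3 PROOFS OF RESULTS IN SECTION 3.3

**Lemma A.5** (One-Layer Lookup). Assume the conclusion of Theorem 3.2, and let $\eta\le\zeta^2/(8Hn)$. Suppose some positions $j\in[n]$, called writers, hold a label $b_j\in[n]$ and a datum $y_j\in[0,1]$. Suppose each position $i$ holds an address $a_i\in[n]$. Let $J_i$ be the set of writers $j\le i$ with $b_j=a_i$. Then one layer with at most $3H$ heads computes the mean of $y_j$ over $J_i$ to within $1/(4n)$, in every $\eta$-run and wherever $J_i\ne\emptyset$.

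*Proof.* Fix $i$, and write $a=a_i$, $J=J_i$ and $\mu=\lambda_a(q_a)$. In every head, position $i$ uses the query $q_a$. Unless stated otherwise, a non-writer uses any key of $\Lambda$ and the value $0$.

All keys lie in $\Lambda$, so each denominator is at most $2nZ_\Lambda(q_a)$. A perturbed head output therefore has the form

$$s\Big(\sum_{j\le i}v_jA(q_a,k_j)\pm2n\eta\Big),\tag{A.3}$$

where $s\ge1/(2n)$ is $Z_\Lambda(q_a)$ divided by the denominator. Heads with the same keys have the same $s$.

We show that position $i$ can compute the ratio $U/V$ of two numbers satisfying

$$U=\mu\sum_{j\in J}y_j\pm2n\zeta,\qquad V=\mu|J|\pm2n\zeta.\tag{A.4}$$

*Peaked case.* Use two heads in which writer $j$ has key $k_{b_j1}$, with values $y_j$ and $1$ respectively. Let $U$ and $V$ be their outputs divided by $s$. Non-matching writers contribute at most $n\zeta$ by (3.1), and $2n\eta\le n\zeta$. So (A.4) holds, and $s$ cancels in the ratio.

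*Anchored case.* We read the normalization from the start token, a device used by Weiss et al. (2021). For each $h\in[H]$, use three heads in which writer $j$ has key $k_{b_jh}$ and the start token has key $k_*$. In the first two, writer $j$ has values $c_{b_jh}y_j$ and $c_{b_jh}$. In the third, the start token has value $1$ and all other values are $0$. Call the outputs $o_{h1},o_{h2},o_{h3}$. Put $A_*=A(q_a,k_*)$ and

$$U=A_*\sum_h\frac{o_{h1}}{o_{h3}},\qquad V=A_*\sum_h\frac{o_{h2}}{o_{h3}}.$$

Let $U_h=\sum_jc_{b_jh}y_jA(q_a,k_{b_jh})$, summed over writers $j\le i$. Then $|U_h|\le n$. By (A.3), there are $e_1,e_3$ of magnitude at most $2n\eta\le\zeta/2$ such that

$$\Big|A_*\frac{o_{h1}}{o_{h3}}-U_h\Big|=\frac{|A_*e_1-U_he_3|}{|A_*+e_3|}\le\frac{8n^2\eta}{\zeta}\le\frac{n\zeta}{H}.$$

By (3.1),

$$\sum_hU_h=\sum_jy_j\lambda_{b_j}(q_a)=\mu\sum_{j\in J}y_j\pm n\zeta.$$

This gives (A.4) for $U$. The argument for $V$ is the same with $y_j=1$.

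In both cases $|\mu||J|\ge\sigma/2$ and the mean lies in $[0,1]$. So $U/V$ differs from the mean by at most

$$\frac{4n\zeta}{\sigma/2-2n\zeta}\le\frac{16n\zeta}{\sigma}=\frac1{4n}.\qquad\square$$

*Proof of Theorem 3.3.* For large $n$,

$$n^{-6\alpha-6}\le\frac{n^{-6\alpha-5}}{2^{17}H}=\frac{\zeta^2}{8Hn},$$

so Lemma A.5 applies to both layers.

In the first layer, position $j$ writes $x_j/n$ under label $j$, and position $i\ge2$ uses address $i-1$. Multiplying by $n$ and rounding recovers $x_{i-1}$ exactly.

In the second layer, position $j\ge2$ writes $x_j/n$ under label $x_{j-1}$, and position $i$ uses address $x_i$. Then $J_i=\{j+1:j\in D_i\}$. Multiplying by $n$ gives $\mathrm{IND}_i(X)\pm1/4$. The only tables are those of $q_a$, $k_{bh}$ and $c_{bh}$. □

*Proof of Theorem 3.4.* Let $\kappa_p$ denote $\kappa(2^p,2^{-p})$ for the sets $\mathcal Q_p,\mathcal K_p$. By monotonicity of the cache size, the following two facts hold for large $n$.

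**(a)** Consider a transformer with $S$ heads and precision at most $C\log n$, and let $p\ge(C+3)\log n$. Theorem 3.1 simulates it with $S\kappa_p(\log n)^{O(1)}$ bits. Indeed, $T=n+1\le2^p$ and $\eta/(8T^2)\ge n^{-C-3}\ge2^{-p}$.

**(b)** Fix $\alpha$. If $\kappa_p\ge n^{16d}$ and $2^p\le n^\alpha$, then Theorem 3.3 gives a two-layer induction head at length $n$. It has $O(1)$ heads and precision $\lceil(6\alpha+6)\log n\rceil\geq p$.

If $\kappa_p\le2^{o(p)}$, apply (a) with $p=\lceil(C+3)\log n\rceil$. Together with the lower bound in Theorem 3.1, this gives (R).

Otherwise $\kappa_p\ge2^{\gamma p}$ for some $\gamma>0$ and infinitely many $p$. Put $\alpha=\lceil16d/\gamma\rceil+1$ and $n=\lfloor2^{\gamma p/(16d)}\rfloor$. For large such $p$ we have $\kappa_p\ge n^{16d}$ and $2^p\le(n+1)^{16d/\gamma}\le n^\alpha$. So (b) gives (I). The head counts in (R) and (I) are incompatible, so exactly one holds.

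For the last statement, let the given transformers have precision at most $C\log n$. For each large $p$, apply (a) and the lower bound in Theorem 3.1 at $n=\lfloor2^{p/(C+3)}\rfloor$. This gives

$$\kappa_p\ge\frac{n^\delta}{(\log n)^{O(1)}}\ge2^{\gamma p},\qquad\gamma=\frac{\delta}{2C+6}.$$

Now let $n$ be any large length. Take $p=\lceil(16d/\gamma)\log n\rceil$ and $\alpha=\lceil16d/\gamma\rceil+1$. Then $\kappa_p\ge n^{16d}$ and $2^p\le n^\alpha$, so (b) applies. □

### A.4 PROOFS OF RESULTS IN SECTION 3.4

*Proof of Theorem 3.5.* Lemma A.1 gives a $\sigma$-independent list $\Lambda=(k_1,\dots,k_n)$ with $\sigma=\epsilon/(2T^2)$. The stated tolerance is $\eta=\sigma^2/(300n^7)$.

**Step 1: A square matrix.** We use the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001). By independence, the rows $(A_\Lambda(q,k_b))_b$, $q\in\mathcal Q$, span $\mathbb R^n$. Choose $q_1,\dots,q_n$ to maximize $|\det M|$, where $M_{ab}=A_\Lambda(q_a,k_b)$.

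By Cramer's rule, every row is a combination of the rows of $M$ with coefficients in $[-1,1]$. Hence $\|Mc\|_1\ge\sigma\|c\|_1$ for all $c$. It follows that the entries of $M^{-2}$ have magnitude at most $\sigma^{-2}$.

**Step 2: Kernel sums.** Divide the fillers, in order, into $n$ *references*, a block of $n^2$ *relays*, $n-2$ *copy positions*, and a second block of $n^2$ relays. The total length is $L\le4n^2$.

Suppose some positions other than the references are writers, with labels $b_j\in[n]$ and data $y_j\in[-1,1]$. We show that two heads let any position $i$ after the references, with address $a$, compute

$$\sum_{j\le i}M_{ab_j}y_j\pm\eta_1,\qquad\eta_1=4L^2\eta,\tag{A.5}$$

where the sum is over writers.

In both heads the query is $q_a$. Writer $j$ uses key $k_{b_j}$, reference $b$ uses $k_b$, and all other positions use $k_1$. The first head has values $y_j$ on writers and $0$ elsewhere. Its exact output is $s$ times the desired sum, where $s\ge1/L$ is $Z_\Lambda(q_a)$ divided by the denominator.

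For the averaged type, $s$ is known. For the normalized type, the second head has value $1$ on references and $0$ elsewhere, so its exact output is $s$. The sum has magnitude at most $L$. Dividing therefore gives error at most $(1+L)L\eta/(1-L\eta)\le\eta_1$.

**Step 3: Exact lookup.** Suppose at most $n$ writers precede a relay block, with data in $\{0,1/n,\dots,1\}$. Put $u_b=\sum_{j:b_j=b}y_j$. Index the relays by pairs $(a,b)\in[n]^2$.

In one layer, relay $(a,b)$ uses (A.5) to obtain $z_{ab}=(Mu)_a\pm\eta_1$, clipped to $[-n,n]$. In the next layer, these relays are the only writers. Relay $(a,b)$ writes

$$\frac{\sigma^2}{n}(M^{-2})_{ba}\,z_{ab}\in[-1,1]$$

under label $b$. A position after the block, with address $a'$, applies (A.5) and multiplies by $n/\sigma^2$. It obtains $(M\,M^{-2}Mu)_{a'}=u_{a'}$ with error at most

$$\frac{(n^2+n)\eta_1}{\sigma^2}\le\frac{128n^6\eta}{\sigma^2}<\frac1{2n}.$$

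Rounding to a multiple of $1/n$ recovers $u_{a'}$ exactly.

**Step 4: Induction.** Layers 1 and 2 use the first relay block. Position $j\le n-1$ writes $x_j/n$ under label $j$. Copy position $j\in[n-2]$ reads $x_j$ and $x_{j+1}$ in parallel. The last position reads $x_{n-1}$.

Layers 3 and 4 use the second relay block for two parallel lookups. Copy position $j$ writes $x_{j+1}/n$ in one and $1$ in the other, both under label $x_j$. The last position reads both at address $x_n$. It obtains the number of indices in $D_n\cap[n-2]$ and the sum of their successors.

If $x_{n-1}=x_n$, it adds $1$ to the number and $x_n$ to the sum. The quotient is $\mathrm{IND}_n(X)$. Each layer uses (A.5) at most twice, and so has at most four heads. □
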